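# A Smooth Input Distribution on Which Barron's Bound Has No Converse and the Choice of Sigmoid Matters Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every large even $d$ we construct a bounded Lipschitz function $f$ and an input distribution on $[-1,1]^d$. The distribution has a positive smooth density. Its log-Sobolev constant, and the Lipschitz constants of its log-density and of $f$, are polynomial in $d$. Consider networks with one hidden layer, a linear output, unrestricted weights, and an activation $\phi$ with finitely many infinitely differentiable pieces. The number of nodes needed to approximate $f$ to any fixed $L_2$ error below $1/2$ is shown to be

$$O(d^{13})\ \text{ if }\phi\text{ is not piecewise polynomial},\qquad e^{\Omega(d)}\ \text{ if it is.}$$

On this problem the standard sigmoid is therefore exponentially more efficient than threshold, ramp, ReLU and spline units. Every accurate approximant has an exponentially large first absolute Fourier moment. Hence Barron's sufficient condition for efficient approximation is not necessary, even approximately. His minimum complexity estimator has risk $O(e^{-2d})+O(d^{21}(\log N)/N)$ on this problem, where $N$ is the sample size. Unclipped least squares with a variation penalty requires exponentially many observations. The proofs use a discrepancy bound for a quadratic form with large coefficients, finite differences, and Whitney interpolation along a spanning tree of hyperplanes.

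**Keywords:** Neural nets, activation functions, Barron norm, lower bounds, complexity regularization

## 1. Introduction

A network may be called simple because it has few nodes or because it has small weights. Barron (1993, 1994) connected these two notions. Let $C_f$ be the first absolute moment of the Fourier magnitude distribution of $f$. For every input distribution on the cube and every sigmoid, there is a network with $n$ nodes, total output weight $O(C_f)$ and squared error $O(C_f^2/n)$. Under mild conditions on the sigmoid, complexity regularization then gives risk $O(C_f((d/N)\log N)^{1/2})$.

Barron (1994) treats the constraints on the weights as a convenience, and he expects similar bounds for adjustable sinusoids, polynomials and splines. This raises two questions. Does a moderate Fourier moment account for everything that a small network can do? Are the different kinds of unit interchangeable outside the class on which they share a bound?

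Much later work suggests that both answers are yes. Bartlett (1998) and Bach (2017) control the risk by the size of the weights alone. The lower bounds of Eldan and Shamir (2016) and Daniely (2017) concern functions with widely spread spectra and are insensitive to the usual choices of activation; see also Bortolotto, Ganacim and Oliveira (2026). Venturi et al. (2022) read such bounds as evidence that Fourier sparsity is essentially necessary. Parkinson et al. (2024) pass from lower bounds on width to lower bounds on norm and sample size. In the other direction, Vardi and Shamir (2020) show that, for bounded targets and mildly regular distributions, a ReLU network of constant depth $k$ can be given polynomial weights if its depth is raised to $3k+3$.

Activations were compared by Maass, Schnitger and Sontag (1991) and by DasGupta and Schnitger (1993). As far as we know, the existing separations between smooth and piecewise linear units either grow slowly with the dimension or require very small error.

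Here we answer both questions in the negative, with gaps $e^{\Omega(d)}$ at constant error. A degenerate example would be of little interest, since information can be hidden in exponentially fine features of the input. Our target is bounded and Lipschitz, and our inputs contain independent Gaussian noise of inverse polynomial size. The distribution also has no bottlenecks: it is a Lipschitz image of a Gaussian.

A single example serves for all activations. Leshno et al. (1993) showed that an activation gives dense networks exactly when it is not a polynomial. On our example, a piecewise smooth activation gives networks of polynomial size exactly when it is not a *piecewise* polynomial.

The mechanism is cancellation. The target is a sum of simple terms with exponentially large coefficients, which cancel where the inputs typically lie. Smooth units can also switch all these terms off, to exponential accuracy, in the region that connects the different parts of the distribution. Piecewise polynomial units cannot, because each break extends along a whole hyperplane and can be detected elsewhere. The main difficulty is to prove this when the weights are arbitrary and the hyperplanes nearly coincide at many scales.

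Several ingredients have precedents. Discrepancy was used to separate large from small weights in threshold circuits by Goldmann, Håstad and Razborov (1992). Coefficients chosen to make exponential sums small are used by Sherstov (2021). Monomials are obtained from smooth units by finite differences in Leshno et al. (1993) and Mhaskar (1996). Shmalo (2026) bounds the coefficients of a ReLU network by its Lipschitz constant. In our setting only an $L_2$ norm of the network is available, and it does not bound the individual coefficients.

The distribution is specially constructed, and we make no claim about product or log-concave distributions. The lower bounds concern networks with a linear output. They do not cover a further nonlinearity such as clipping.

## 2. Technical Summary

Let $B=[-1,1]^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$ for a probability measure $\mu$ on $B$. A network with $n$ nodes is a function

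$$g(x)=c_0+\sum_{k=1}^n c_k\,\phi(a_k^Tx+b_k).\tag{1}$$

If $g(x)=\int e^{i\omega^Tx}\tilde G(d\omega)$ on $B$, put $C_g=\int|\omega|_1|\tilde G|(d\omega)$. If $g(x)=c_0+\sum_k g_k(a_k^Tx)$ is any finite sum of ridge functions, let $V(g)$ be the sum of the total variations of the $g_k$ over the intervals $a_k^TB$. In each case any representation may be used. For a monotone sigmoid with limits $\pm1$ we have $V(g)\le2\sum_{k\ge1}|c_k|$, whatever the inner weights. The standard sigmoid is $(1-e^{-z})/(1+e^{-z})$. Throughout, $c=1/1000$.

**Theorem 1** *For every sufficiently large even $d$ there are a probability measure $\mu$ on $B$ and a function $f:B\to[-1,1]$ with the following properties.*

*The measure has a positive smooth density whose logarithm has first partial derivatives $O(d^6)$. It is the image of a standard Gaussian under an $O(d)$-Lipschitz map, and it satisfies a log-Sobolev inequality with constant $O(d^2)$. The function is $O(d^2)$-Lipschitz, has mean zero, and has $\|f\|\ge1/2$. Moreover:*

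*(a) If $\phi$ is infinitely differentiable and not a polynomial on some open interval, then a network (1) with $O(d^{13})$ nodes satisfies $\|f-g\|\le e^{-d}$. For the standard sigmoid one may take $|a_k|_1\le1$, $|b_k|\le1$ and $\sum_{k\ge0}|c_k|\le e^{O(d^7)}$.*

*(b) Every real function $g$ with $C_g\le e^{cd}$ or $V(g)\le e^{cd}$ satisfies*

$$\|f-g\|^2\ge\|f\|^2-e^{-cd}.\tag{2}$$

*(c) If $\phi$ is piecewise polynomial with finitely many pieces, there are constants $c_\phi>0$ and $d_\phi$, depending only on $\phi$, such that for $d\ge d_\phi$ every network (1) with at most $e^{c_\phi d}$ nodes satisfies (2). The weights are unrestricted.*

Inequality (2) says that $g$ is essentially no better than the zero function. Parts (a) and (c) give the following dichotomy.

**Corollary 1** *Let $\phi$ be infinitely differentiable outside a finite set, and fix $0<\epsilon<1/2$. For the $f$ and $\mu$ of Theorem 1, the least number of nodes giving $\|f-g\|\le\epsilon$ is at least $e^{\Omega(d)}$ if $\phi$ is piecewise polynomial, and is $O(d^{13})$ otherwise.*

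### A BOOLEAN FUNCTION THAT NEEDS LARGE WEIGHTS

For positive integers $q_1,\dots,q_m$ and $s=(u,v)\in\{\pm1\}^m\times\{\pm1\}^m$, define

$$h(s)=\frac12\sum_{j=1}^m q_ju_jv_j,\qquad S=\{s:|h(s)|=1\},\qquad \eta=e^{-m/200}.$$

The map $v\mapsto-v$ preserves $S$ and changes the sign of $h$.

**Lemma 1** *For large $m$ the $q_j$ can be chosen so that $\sum_j q_j\le e^{m/100}$, the cardinality of $S$ is a power of two, and, for $s$ uniform on $S$,*

$$\big|E\,h(s)\,g_1(u)\,g_2(v)\,H(A_1(u)+A_2(v))\big|\le\eta\,(\sup|H|+\operatorname{TV}(H)).\tag{3}$$

*Here $|g_1|,|g_2|\le1$, the real functions $A_1,A_2$ are arbitrary, and the supremum and total variation are taken over any interval containing the values of $A_1+A_2$.*

The lemmas are proved in Section 3. If the distribution may have disconnected support, Lemma 1 already separates size from norm for the ramp sigmoid $\phi(z)=\max(-1,\min(z,1))$.

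**Theorem 2** *Let $d=2m$ be large. Let $\mu$ be the law of $s/2+\zeta$, where $s$ is uniform on $S$ and $\zeta$ is either zero or independent and uniform on $[-1/8,1/8]^d$. On the support of $\mu$, the $\pm1$-valued function $f(x)=h(\operatorname{sgn}x)$ equals a ramp network with $d$ nodes. Nevertheless, (2) holds whenever $C_g\le e^{cd}$ or $V(g)\le e^{cd}$.*

For the proof, note that $w_j=2(x_j+x_{m+j})$ is within $1/2$ of $u_j+v_j$. Hence

$$u_jv_j=1+\phi(2w_j-2)-\phi(2w_j+2),$$

which gives the network. Since $f$ has mean zero, we may subtract a constant from each ridge function so that its supremum is at most its variation. Conditioning on $\zeta$ and applying (3) gives $|\langle f,g\rangle|\le2\eta V(g)$. A sinusoid $\cos(\omega^Tx+\theta)$ has variation at most $2|\omega|_1$, so integration over $\omega$ gives $|\langle f,g\rangle|\le4\eta C_g$. Now (2) follows from $\|f-g\|^2\ge\|f\|^2-2\langle f,g\rangle$. ∎

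A ramp is a difference of two ReLU units, up to a constant. The noisy distribution in Theorem 2 has bounded support and bounded conditional densities, as Vardi and Shamir (2020) require. Thus some increase of depth is unavoidable in their theorem when $k=2$.

### THE DISTRIBUTION AND THE TARGET

We now construct the example for Theorem 1. Let $d=2m+2$, write $x=(x_1,x_2,x')$, and set

$$r=\frac1{100d},\qquad\gamma=\frac rd,\qquad\sigma=\frac\gamma d,\qquad K=\frac{2d}{r^2},\qquad o=(6r,6r,0,\dots,0).$$

For $1\le i\le d$ define a long thin box containing $o$:

$$R_i=\{x:\ |x_i|\le3/4,\ \ |x_j-o_j|\le2r\text{ for }j\ne i\}.$$

Every point of every $R_i$ has $\max(x_1,x_2)\ge4r$.

Let $Z$ be standard normal in $\mathbf R^{2d}$. From disjoint groups of its signs, form a uniform element $s$ of $S$, a fair coin, and an index $I$ that takes each value in $\{1,\dots,d\}$ with probability at least $1/(2d)$. Put

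$$\rho=\min\{1,\,4d\min_j|Z_j|\}.$$

This variable is independent of the signs, and $P(\rho=1)\ge1-(2\pi)^{-1/2}>0.6$.

Let $U$ be uniform on $R_I$, obtained from $d$ further normal variables by applying the normal distribution function and rescaling. Define

$$X^\circ=\begin{cases}(6r,\ 6r,\ 2\rho rs)&\text{on heads, if }\rho<1/2,\\(12r(1-\rho),\ 12r(1-\rho),\ rs)&\text{on heads, if }\rho\ge1/2,\\ o+\rho(U-o)&\text{on tails.}\end{cases}$$

Thus each point $(0,0,rs)$ is joined to $o$ by a path. The boxes will serve to detect hyperplanes.

Add independent noise $\zeta\sim N(0,\sigma^2I_d)$, and fold each coordinate of $X^\circ+\zeta$ into $[-1,1]$ by repeated reflection at $\pm1$. Call the result $X$, and let $\mu$ be its law.

With $\kappa=(1-9r^2)^K\le e^{-18d}$, define

$$\psi(t)=\big((1-t^2)^K-\kappa\big)_+,\qquad F(x')=\sum_{s\in S}h(s)\min\Big\{1,\Big(2-\frac{2|x'-rs|_\infty}{r}\Big)_+\Big\},$$

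and take

$$f(x)=\psi(x_1)\,\psi(x_2)\,F(x').$$

Note that $\psi(t)=0$ for $3r\le|t|\le1$.

The event $|\zeta|_\infty>\gamma$ has probability $\epsilon_0\le2de^{-d^2/2}$. Let $\mu_0$ be the law of $X$ conditional on its complement. Under this conditioning the noise coordinates remain independent and no folding occurs. Let $\mathcal E$ be the event of heads and $\rho\ge1/2$. Outside $\mathcal E$ we have $\max(X_1,X_2)\ge3r$, so under $\mu_0$

$$f(X)=1_{\mathcal E}\,\psi(X_1)\,\psi(X_2)\,h(s).\tag{4}$$

On $\mathcal E$ we have $X'=rs+\zeta'$, while $X_1$ and $X_2$ do not depend on $s$. We may therefore apply (3) after conditioning on the coin, $\rho$ and $\zeta$.

The event of tails, $I=i$ and $\rho=1$ shows that

$$\frac{d\mu_0}{dx}(x)\ge\frac1{8d\operatorname{vol}(R_i)}\qquad\text{whenever }x+[-\gamma,\gamma]^d\subset R_i.\tag{5}$$

**Lemma 2** *For large $d$, this $\mu$ and this $f$ have the properties stated before part (a) of Theorem 1.*

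**Lemma 3** *Let $P$ be a polynomial in four variables, of degree at most $D\ge2$ in each, whose coefficients have absolute sum at most $M\ge1$. Let $0<\epsilon<1$. For $\phi$ as in Theorem 1(a), a network with $(D+1)^4$ nodes approximates $P$ within $\epsilon$ on $[-1,1]^4$. For the standard sigmoid one may take $|a_k|_1,|b_k|\le1$ and*

$$\sum_{k\ge0}|c_k|\le\exp O\big(D^2\log D+D\log(M/\epsilon)\big).$$

For integers $p,n\ge1$, let $\Sigma_{n,p}$ consist of the functions

$$g(x)=P(x)+\sum_{k=1}^nc_k\,(\ell_k(x))_+^p,\tag{6}$$

where the $\ell_k$ are affine and $P$ is a polynomial of total degree at most $p$.

**Lemma 4** *There is a constant $A_p$, depending only on $p$, such that for large $d$ and every $g\in\Sigma_{n,p}$,*

$$|\langle f,g\rangle|\le(nd)^{A_p}\,\eta\,\|g\|.$$

### APPROXIMATION BY THE THREE KINDS OF NETWORK

We deduce Theorem 1 from the lemmas. For part (a), let

$$w(t)=\int_0^t(1-y^2)^Kdy\Big/\int_0^1(1-y^2)^Kdy.$$

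This odd polynomial is bounded by one on $[-1,1]$. For $t,y\ge0$ we have $1-(t+y)^2\le(1-t^2)(1-y^2)$, and hence $1-w(t)\le(1-t^2)^K$ on $[0,1]$. In particular, $|w(t)-\operatorname{sgn}t|\le e^{4-2d}$ when $r-\gamma\le|t|\le1$. Put

$$P(x)=(1-x_1^2)^K(1-x_2^2)^K\ \frac12\sum_{j=1}^mq_j\,w(x'_j)\,w(x'_{m+j}).$$

Suppose that $|\zeta|_\infty\le\gamma$. On $\mathcal E$, (4) gives $|P-f|\le e^{4-2d}\sum q_j+2\kappa$. Outside $\mathcal E$ we have $f=0$ and $|P|\le\kappa\sum q_j$. The remaining event contributes at most $\epsilon_0^{1/2}(1+\sum q_j)$ to $\|P-f\|$. Thus $\|P-f\|\le e^{-d}/2$ for large $d$.

Each of the $m$ terms of $P$ involves four variables and has degree at most $D=2K+1=O(d^3)$ in each. Its coefficients have absolute sum $e^{O(D)}$, since the denominator of $w$ is at least $1/(K+1)$. Applying Lemma 3 to each term with $\epsilon=e^{-d}/(2m)$ proves (a).

For part (b), argue as in Theorem 2, using (4) and the fact that $f$ has mean zero. This gives

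$$|\langle f,g\rangle|\le(2\eta+\epsilon_0)V(g)\le3\eta V(g),\qquad|\langle f,g\rangle|\le6\eta C_g,$$

and (2) follows.

For part (c), suppose that $\phi$ has $J_\phi$ breakpoints and pieces of degree at most $p$, with $p\ge1$. Away from its breakpoints, $\phi$ is a polynomial plus a combination of functions $(z-z_0)_+^\alpha$, $0\le\alpha\le p$. Here $z_0$ is a breakpoint, and $\alpha=0$ denotes a step. Each such function is a locally bounded limit, almost everywhere, of difference quotients formed from $(z-z_0-j\tau)_+^p$, $0\le j\le p$.

Since $\mu$ has a density, a network with $n$ nodes lies in the $L_2(\mu)$ closure of $\Sigma_{n',p}$, where $n'=(p+1)(J_\phi+1)n$. For $n\le e^{c_\phi d}$, with $c_\phi$ small and $d$ large, Lemma 4 gives $|\langle f,g\rangle|\le\eta^{1/2}\|g\|$. Therefore

$$\|f-g\|^2\ge\|f\|^2-2\eta^{1/2}\|g\|+\|g\|^2\ge\|f\|^2-\eta.$$

This proves Theorem 1. ∎

### ESTIMATION WITH A COMPLEXITY PENALTY AND WITH A NORM PENALTY

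Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed, with $N\ge2$, $X_i\sim\mu$, $|Y_i|\le1$ and $E(Y_i\mid X_i)=f(X_i)$. Write $\bar g$ for $g$ clipped to $[-1,1]$.

We use two results of Barron (1994). The first is his Theorem 2. Suppose that a countable family of networks has complexities $L(g)$, bounded below by a positive constant, with $\sum e^{-L(g)}\le1$. Fix $\lambda>20/3$, and let $\hat g$ minimize

$$\frac1N\sum_i(Y_i-\bar g(X_i))^2+\frac{\lambda L(g)}N.$$

Then the clipped version $\hat f_N$ of $\hat g$ satisfies

$$E\|f-\hat f_N\|^2\le O\Big(\inf_g\Big\{\|f-\bar g\|^2+\frac{L(g)+1}N\Big\}\Big).\tag{7}$$

The second is the content of his Lemmas 1 and 2, with precision $1/(CN)$. Consider standard sigmoid networks with $n$ nodes, $|a_k|_1,|b_k|\le\tau_n$, $\sum_{k\ge1}|c_k|\le C$ and $|c_0|\le1+C$, where $\tau_n\ge1$ is his polynomially bounded scale. They have a uniform cover by such networks, of radius $A/N$ for an absolute constant $A$, whose log-cardinality is $O(nd\log(CnN))$.

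Take the union of these covers over positive integers $n$ and $C$. Let $L$ be the log-cardinality of the cover plus $2\log(1+C)+2\log(1+n)$. This is one of the estimators covered by his Theorem 4, and it uses no knowledge of $f$ or $\mu$.

**Theorem 3** *For the $f$ and $\mu$ of Theorem 1, this estimator satisfies*

$$E\|f-\hat f_N\|^2\le O(e^{-2d})+O\Big(\frac{d^{21}\log N}N\Big).\tag{8}$$

*If $\mu$ is used to discard the candidates with $\|g-\bar g\|>e^{-d}+A/N$, then the selected network $\hat g$ satisfies (8) without clipping.*

*In contrast, let $\tilde g$ minimize the empirical squared error plus $\lambda_0V(g)$ over sums of ridge functions, for any $\lambda_0>0$, possibly chosen from the data. If $N\le e^{cd}/2$, then $\tilde g$ satisfies (2) almost surely.*

To prove (8), insert in (7) the element of the cover nearest to the network of Theorem 1(a). Here $nd=O(d^{14})$ and $\log C=O(d^7)$. This element is not discarded, since $|g-\bar g|\le|g-f|$. The triangle inequality then gives the assertion about $\hat g$.

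For the last assertion, the first coordinates of the $X_i$ are almost surely distinct. A step function of $x_1$ therefore interpolates the data with variation at most $2N$. Every function whose penalized criterion is no larger than that of this interpolant has $V\le2N$, and Theorem 1(b) applies. ∎

A similar argument applies to weight decay. If $\phi$ is $1$-Lipschitz, then

$$V(g)\le\sqrt d\,\sum_{k\ge1}(c_k^2+|a_k|_2^2).$$

Penalize the sum on the right with a coefficient of at least $\sqrt d\,e^{-cd}$. Comparison with the zero network shows that the unclipped penalized least squares fit satisfies (2), at every width and every sample size.

## 3. Proofs of Lemmas

**Proof of Lemma 1.** Put $L=\lfloor m/100\rfloor$, $k=m-L$ and $W=\lfloor2^L/(2m)\rfloor$. Draw $q_1,\dots,q_{k-1}$ independently and uniformly from $\{1,\dots,W\}$. Choose $q_k\in\{1,2\}$ to make $q_1+\dots+q_k$ odd. Let the last $L$ coefficients be $1,2,\dots,2^{L-1}$. For large $m$ we have $\sum q_j\le2^{L+1}\le e^{m/100}$.

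Write $z_j=u_jv_j$ and $Q(z)=\sum q_jz_j$. Every odd integer of absolute value less than $2^L$ has a unique representation $\sum_{j<L}\pm2^j$. Hence each choice of $z_1,\dots,z_k$ and of a value $Q=\pm2$ has exactly one completion. Thus $|S|=2^{m+k+1}$. When $s$ is uniform on $S$, the vector $u$ is uniform on $\{\pm1\}^m$ and independent of $z$.

For $T\subset\{1,\dots,m\}$ let $z_T=\prod_{j\in T}z_j$. Fourier inversion gives

$$1_{\{Q=2\}}-1_{\{Q=-2\}}=\frac1{2\pi}\int_0^{2\pi}(-2i\sin2\theta)\,e^{i\theta Q}\,d\theta.$$

Multiply by $z_T$ and sum over all $z$. We obtain

$$|E\,h(s)z_T|\le\eta_0:=\frac{2^L}{2\pi}\int_0^{2\pi}|\sin2\theta|\prod_{j<k}\max(|\cos q_j\theta|,|\sin q_j\theta|)\,d\theta.$$

The right side does not depend on $T$.

Two uses of $|a|\le(1+a^2)/2$ show that

$$\max(|\cos t|,|\sin t|)\le\frac{15+\cos4t}{16}.$$

Summing a geometric series gives $|E\cos4q_j\theta|\le1/(W|\sin2\theta|)$. Each factor in the product therefore has mean at most $31/32$ when $|\sin2\theta|\ge2/W$. The remaining values of $\theta$ have normalized measure at most $2/W$. Consequently

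$$E\eta_0\le2^L\big((31/32)^{k-1}+4/W^2\big)=O(m^22^{-m/100}).$$

For large $m$ we can fix the coefficients so that $(m+1)\eta_0\le\eta$.

Expand $g_1$ and $g_2$ in the Walsh basis, with norms taken under the uniform measure on $\{\pm1\}^m$. Since $v_j=u_jz_j$,

$$|E\,h(s)g_1(u)g_2(v)|=\Big|\sum_T\hat g_1(T)\hat g_2(T)\,E\,h(s)z_T\Big|\le\eta_0\|g_1\|_2\|g_2\|_2.\tag{9}$$

Next consider the indicator of $A_1(u)>t-A_2(v)$. Label the values taken by the two sides with $(m+1)$-bit integers, preserving order and ties. The inequality holds exactly when, for some binary string $b$, the label on the left begins with $b1$ and the label on the right begins with $b0$. There is at most one such string.

For a fixed length of $b$, the corresponding sets of $u$ are disjoint, and so are the sets of $v$. By (9) and the Cauchy–Schwarz inequality, each length contributes at most $\eta_0$, even with the factors $g_1,g_2$ present. Thus the left side of (3) is at most $(m+1)\eta_0$ when $H$ is a unit step.

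On the finite range of $A_1+A_2$, a general $H$ is a constant of size at most $\sup|H|$ plus steps of total size at most $\operatorname{TV}(H)$. This proves (3). ∎

**Proof of Lemma 2.** On each orthant of $Z$, the variables $s$, $I$ and the coin are constant. The variable $\rho$ is $4d$-Lipschitz, $X^\circ$ moves with speed $O(1)$ as a function of $\rho$, and $U$ is $O(1)$-Lipschitz in its normal variables. On the boundaries of the orthants, $\rho=0$ and $X^\circ=o$. Hence $X^\circ$ is continuous and globally $O(d)$-Lipschitz.

Folding is $1$-Lipschitz, so $X$ is an $O(d)$-Lipschitz function of a standard normal vector. The Gaussian inequality $\operatorname{Ent}(g^2)\le2E|\nabla g|_2^2$ of Gross (1975) therefore transfers to $\mu$ with constant $O(d^2)$.

Given $X^\circ$, the coordinates of $X$ are independent. The density of $X_j$ at $t$ is a sum of normal densities of variance $\sigma^2$, centered at the points $z$ of $X_j^\circ+4\mathbf Z$ and of $2-X_j^\circ+4\mathbf Z$. It is positive and smooth. Its logarithmic derivative is an average of $(z-t)/\sigma^2$, with weights proportional to $e^{-(z-t)^2/2\sigma^2}$. One center lies within distance $2$ of $t$, so this average is $O(\sigma^{-2})=O(d^6)$. These properties persist on mixing over $X^\circ$.

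At most one term of $F$ is nonzero at any point. Thus $|F|\le1$, and $F$ is $O(d)$-Lipschitz. The function $\psi$ is $O(\sqrt K)$-Lipschitz. Hence $|f|\le1$ and $f$ is $O(d^2)$-Lipschitz.

Changing the signs of the last $m$ coordinates preserves $\mu$ and changes the sign of $f$, so $f$ has mean zero. Finally, with probability at least $0.3(1-\epsilon_0)$ we have heads, $\rho=1$ and $|\zeta|_\infty\le\gamma$. In that case $|f(X)|\ge(1-2/d-\kappa)^2$, because $K\gamma^2=2/d$. Thus $\|f\|^2\ge1/4$ for large $d$. ∎

**Proof of Lemma 3.** An infinitely differentiable function that is not a polynomial on an open interval has a point $z_0$ in that interval at which none of its derivatives vanishes. This is the theorem of Corominas and Sunyer Balaguer; see Pinkus (1999).

For a nonzero multi-index $\alpha\in\{0,\dots,D\}^4$, a point $y\in[-1,1]^4$ and a small $\tau>0$, the integral formula for finite differences gives

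$$\sum_{0\le j\le\alpha}(-1)^{|\alpha|-|j|}\binom\alpha j\phi(z_0+\tau j^Ty)=\tau^{|\alpha|}y^\alpha\,\phi^{(|\alpha|)}(z_0+\theta)\tag{10}$$

for some $|\theta|\le\tau|\alpha|$. After division by $\tau^{|\alpha|}\phi^{(|\alpha|)}(z_0)$, the left side tends uniformly to $y^\alpha$ as $\tau\to0$. All the monomials use the same $(D+1)^4$ nodes, and $c_0$ supplies the constant term. This proves the first assertion.

For the standard sigmoid, induction on $l\ge1$ gives

$$\phi^{(l)}(z)=\frac{2e^zB_l(e^z)}{(1+e^z)^{l+1}},$$

where $B_l$ is a polynomial with integer coefficients and constant term one. Since $B_l(2)$ is odd, the choice $z_0=\log2$ gives $|\phi^{(l)}(z_0)|\ge3^{-l}$. Also $|\phi|\le1$ on the strip $|\operatorname{Im}z|\le1$, so Cauchy's estimate gives $|\phi^{(l)}|\le l!$ on the real line.

The total error is therefore at most $4DM\tau\,(4D+1)!\,3^{4D}$. We can make this at most $\epsilon$, and have $4D\tau\le1$, with

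$$\log(1/\tau)=O(D\log D+\log(M/\epsilon)).$$

The output weights then have absolute sum at most $M(6/\tau)^{4D}$, as required. ∎

**Proof of Lemma 4.** We write $a\lesssim b$ if $a\le(nd)^Ab$ for some $A$ depending only on $p$. For an affine function $\ell$, let $|\ell|_*$ be the absolute sum of its coefficients, including the constant term. This is its supremum norm on the cube.

The plan is to express the correlation of $f$ with a group of nodes through integrals of $g$ along lines in one of the boxes $R_i$. The test functions on those lines will be of size $\lesssim\eta$.

*Step 1. Removing polynomials.* Let $\nu$ be uniform on $o+[-2r+\gamma,2r-\gamma]^d$. By (5), $\nu\le O(d^2)\mu_0$.

The polynomials of degree at most $p$ have an orthonormal basis in $L_2(\nu)$ consisting of products of rescaled Legendre polynomials. There are $\lesssim1$ basis elements. Each is a product of functions of single coordinates and has supremum $\lesssim1$ on $B$. By (3) and (4), its integral against $f\,d\mu_0$ is $\lesssim\eta$ in absolute value.

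Using these integrals as coefficients, we obtain a polynomial $P_0$ with $\sup_B|P_0|\lesssim\eta$ such that

$$\Lambda(g)=\int fg\,d\mu_0-\int P_0\,g\,d\nu$$

vanishes on all polynomials of degree at most $p$. The functional $\Lambda$ is supported in $[-8r,8r]^d$. Furthermore,

$$|\langle f,g\rangle|\le|\Lambda(g)|+\Big|\int P_0\,g\,d\nu\Big|+\epsilon_0^{1/2}\|g\|.$$

Since $\mu_0\le2\mu$, the last two terms are $\lesssim\eta\|g\|$. It suffices to prove that $|\Lambda(g)|\lesssim\eta\|g\|$.

*Step 2. A single node.* Fix a coordinate $i$, and let $y$ denote the other $d-1$ coordinates. For affine functions $T(y)$ with $|T|_*\le2d$, define

$$\Psi(T)=\Lambda\big((x_i-T(y))_+^p\big).$$

We claim that, in the multilinear operator norms associated with $|\cdot|_*$,

$$\|D^\alpha\Psi(T)\|\lesssim\eta\quad(0\le\alpha\le p),\qquad\|D^p\Psi(T)-D^p\Psi(T')\|\lesssim\eta\,|T-T'|_*.\tag{11}$$

For the term involving $\nu$, this follows by differentiation under the integral. Indeed $|P_0|\lesssim\eta$, and under $\nu$ the coordinate $x_i$ is independent of $y$ and has density $O(d)$.

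For the other term, use (4) and condition on $\mathcal E$, on $\rho$, and on all noise coordinates except $\zeta_i$. Let $k(\zeta_i)$ be the density of $\zeta_i$ multiplied by $\psi(X_1)\psi(X_2)$. This function does not depend on $s$. It is a product of two unimodal functions, so its supremum and total variation are $O(1/\sigma)$. Put

$$H(t)=\int(t+z)_+^p\,k(z)\,dz.$$

Then $H^{(p)}$ is an indefinite integral of $H^{(p+1)}(t)=p!\,k(-t)$. For $0\le\alpha\le p+1$, the supremum and total variation of $H^{(\alpha)}$ on $[-1-2d,1+2d]$ are $\lesssim1$.

The conditional contribution to $D^\alpha\Psi(T)[U_1,\dots,U_\alpha]$ is

$$(-1)^\alpha E_s\big[h(s)\,H^{(\alpha)}(X_i^\circ-T(y))\,U_1(y)\cdots U_\alpha(y)\big].\tag{12}$$

The argument of $H^{(\alpha)}$ has the form $A_1(u)+A_2(v)$. If each $|U_l|_*\le1$, then $U_1\cdots U_\alpha$ is a combination of monomials with total coefficient at most one. Each monomial has the form $g_1(u)g_2(v)$ with $|g_1|,|g_2|\le1$. So (12) is $\lesssim\eta$ in absolute value, by (3).

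A difference of $p$th derivatives is the integral of (12), with $\alpha=p+1$, along the segment joining $T$ and $T'$. This proves (11).

*Step 3. Grouping the hyperplanes.* In (6), normalize so that $|\ell_k|_*=1$. The functions $(\ell)_+^p$ and $(-\ell)_+^p$ agree up to a sign and a polynomial of degree at most $p$. We may therefore assume that the $\ell_k$ are nonconstant and distinct up to sign.

Join $k$ and $l$ if $\min_\pm|\ell_k\pm\ell_l|_*<r/n$. For a connected component $\mathcal A$, let $g_{\mathcal A}$ be the sum of its terms in (6). There are at most $n$ components, so it is enough to show that

$$|\Lambda(g_{\mathcal A})|\lesssim\eta\|g\|.\tag{13}$$

Suppose that no $\ell_k$ with $k\in\mathcal A$ has a zero in $[-8r,8r]^d$. Then $g_{\mathcal A}$ is a polynomial on that cube, and $\Lambda(g_{\mathcal A})=0$.

Otherwise, some member has constant term at most $8r$ in absolute value. It then has a coefficient, say that of $x_i$, of absolute value at least $0.9/d$. Every member of $\mathcal A$ is within $r$ of this one, up to sign. So each has constant term at most $9r$ and $i$th coefficient at least $0.8/d$ in absolute value.

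For every node, inside or outside $\mathcal A$, whose $i$th coefficient is nonzero, write its hyperplane as $x_i=T_k(y)$. Its term in (6) is $c_k'(x_i-T_k(y))_+^p$ plus a polynomial of degree at most $p$. The remaining nodes do not depend on $x_i$. We have

$$\Lambda(g_{\mathcal A})=\sum_{k\in\mathcal A}c_k'\,\Psi(T_k).\tag{14}$$

For $k\in\mathcal A$ we have $|T_k|_*\le2d$, and $|T_k(y)|\le17rd/0.8<1/4$ whenever $|y|_\infty\le8r$.

In any normed space, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Applying this to $x_i-T_k$ and $x_i-T_l$ gives

$$|T_k-T_l|_*\ge r/(2n)\qquad(k\in\mathcal A,\ l\notin\mathcal A).\tag{15}$$

*Step 4. Choosing lines.* Draw $Y$ uniformly from

$$\prod_{j\ne i}[\,o_j-2r+2\gamma,\ o_j+2r-2\gamma\,].$$

Consider the simplex in $\mathbf R^{d-1}$ with vertices $Y$ and $Y+\gamma e_j$, $j\ne i$. Let $y_1,\dots,y_J$ be the averages of at most $p$ of its vertices, with repetitions allowed. Then $J\lesssim1$ and $|y_j|_\infty\le8r$.

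Each $y_j$ is a fixed translate of $Y$. If $t$ is uniform on $[-1/2,1/2]$, then (5) and $(1-1/d)^{d-1}\ge1/e$ show that the law of $(t,y_j)$ is at most $O(d)\mu_0$. Here $t$ occupies coordinate $i$.

Let $T$ be affine with $|T|_*=1$, and let $0<\vartheta<1/2$. If its linear coefficients have absolute sum below $1/4$, then $|T(y_j)|\ge1/2$. Otherwise one of them has absolute value at least $1/(4d)$, and the corresponding coordinate of $y_j$ is uniform on an interval of length at least $2r$. In either case,

$$P(|T(y_j)|<\vartheta)\le4d\vartheta/r.$$

Take $\vartheta=r/(16dn^2J)$ and write $z_{jk}=T_k(y_j)$. By a union bound and Markov's inequality, we can fix $Y$ so that

$$|z_{jk}-z_{jl}|\ge\vartheta\,|T_k-T_l|_*\quad\text{for all }j,k,l,\tag{16}$$

and

$$\sum_{j=1}^J\int_{-1/2}^{1/2}|g(t,y_j)|\,dt\lesssim\|g\|.\tag{17}$$

These points have one further property. If $G$ is an $\alpha$-linear form on affine functions, with $0\le\alpha\le p$, then there are numbers $\lambda_j$ such that, for all $T$,

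$$G[T,\dots,T]=\sum_{j=1}^J\lambda_j\,T(y_j)^\alpha,\qquad|\lambda_j|\lesssim\|G\|.\tag{18}$$

This is trivial for $\alpha=0$. For $\alpha\ge1$, expand $T$ in the barycentric coordinate functions of the simplex, whose norms are $O(d/\gamma)$. The left side becomes a combination of products of $\alpha$ vertex values of $T$. To each product apply the identity

$$\alpha!\,t_1\cdots t_\alpha=\sum_{\emptyset\ne M\subset\{1,\dots,\alpha\}}(-1)^{\alpha-|M|}\Big(\sum_{l\in M}t_l\Big)^\alpha.$$

A sum of $|M|$ vertex values equals $|M|\,T(y_j)$ for one of the $y_j$. This proves (18).

*Step 5. Splitting Taylor polynomials along a tree.* Let $P_k$ be the Taylor polynomial of $\Psi$ of degree $p$ at $T_k$. For $k\in\mathcal A$ we construct univariate polynomials $Q_{jk}$ of degree at most $p$ such that

$$\sum_{j=1}^JQ_{jk}(T(y_j))=P_k(T)\quad\text{for all }T.\tag{19}$$

Take a rooted minimum spanning tree of $\{T_k:k\in\mathcal A\}$ for the distance $|\cdot|_*$. At the root $k_0$, expand $P_{k_0}$ in powers of $T-T_{k_0}$ and apply (18) to each homogeneous part. This defines the $Q_{jk_0}$.

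If $l$ is a child of $k$, expand $P_l-P_k$ in powers of $T-T_l$. By (11) and Taylor's theorem, its part of degree $\alpha$ has norm $\lesssim\eta\,|T_l-T_k|_*^{p+1-\alpha}$. Applying (18) again, we can set

$$Q_{jl}(z)=Q_{jk}(z)+\sum_{\alpha=0}^p\lambda_{jl\alpha}(z-z_{jl})^\alpha,\qquad|\lambda_{jl\alpha}|\lesssim\eta\,|T_l-T_k|_*^{p+1-\alpha},\tag{20}$$

so that (19) is preserved. Since the tree has at most $n$ edges, each of length at most $4d$, all coefficients of all the $Q_{jk}$ are $\lesssim\eta$ in absolute value.

Now take any distinct $k,l\in\mathcal A$, and put $\Delta=|T_k-T_l|_*$. Every edge on the tree path between them has length at most $\Delta$, since a longer edge could be replaced by the edge $kl$. Hence every vertex $k'$ on the path has $|z_{jk'}-z_{jk}|\le n\Delta$. Summing (20) along the path, and then using (16), gives

$$\big|(Q_{jk}-Q_{jl})^{(\beta)}(z_{jk})\big|\lesssim\eta\,\Delta^{p+1-\beta}\lesssim\eta\,|z_{jk}-z_{jl}|^{p+1-\beta}\qquad(0\le\beta\le p).\tag{21}$$

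No lower bound on $\Delta$ has been used.

*Step 6. Interpolating on each line.* Fix $j$. Attach the polynomial $Q_{jk}$ to the point $z_{jk}$ for each $k\in\mathcal A$. Attach the zero polynomial to $\pm1/2$ and to every $z_{jl}\in[-1/2,1/2]$ with $l\notin\mathcal A$.

By (15) and (16), points of the first kind are at distance at least $\vartheta r/(2n)$ from points of the second kind. Together with (21), this shows that consecutive points $z<z'$, with attached polynomials $Q$ and $\tilde Q$, satisfy

$$|(\tilde Q-Q)^{(\beta)}(z)|\lesssim\eta\,(z'-z)^{p+1-\beta}\qquad(0\le\beta\le p).$$

By Taylor's formula the same bound holds throughout $[z,z']$.

We now use the one-dimensional case of the construction of Whitney (1934). Fix a smooth function $\chi$ on $[0,1]$ that equals zero near $0$ and one near $1$. Define

$$G_j(t)=Q(t)+(\tilde Q(t)-Q(t))\,\chi\Big(\frac{t-z}{z'-z}\Big)\qquad(z\le t\le z'),$$

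and let $G_j=0$ outside $[-1/2,1/2]$. Then $G_j$ is smooth, and Leibniz's rule gives $|G_j^{(p+1)}|\lesssim\eta$. By (19),

$$\sum_jG_j(z_{jk})=\Psi(T_k)\quad(k\in\mathcal A),\qquad G_j(z_{jl})=0\quad(l\notin\mathcal A).$$

Integration by parts shows that $G_j^{(p+1)}$ annihilates polynomials of degree at most $p$, and that

$$\int G_j^{(p+1)}(t)\,(t-z)_+^p\,dt=(-1)^{p+1}p!\,G_j(z).$$

Combining these facts with (14) gives

$$\Lambda(g_{\mathcal A})=\frac{(-1)^{p+1}}{p!}\sum_{j=1}^J\int_{-1/2}^{1/2}G_j^{(p+1)}(t)\,g(t,y_j)\,dt.$$

This identity is exact, so the size of the coefficients $c_k$ plays no part. Now (17) yields (13), and Lemma 4 follows. ∎

## Remark

The exponents $13$ and $21$ have not been optimized. The networks of Theorem 1(a) have very large output weights, and for the standard sigmoid part (b) shows that this is unavoidable. Their description length is nevertheless polynomial. For this reason the index of resolvability in (7) can be small when every bound expressed through the Fourier moment of an approximant is vacuous. Theorem 3 concerns statistical risk only, and we do not claim that the minimum complexity network can be found efficiently.

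## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research, 18*(19), 1–53.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory, 39*, 930–945.

Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning, 14*, 115–133.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory, 44*, 525–536.

Bortolotto, C., Ganacim, F. & Oliveira, R. I. (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

Daniely, A. (2017). Depth separation for neural networks. *Conference on Learning Theory*.

DasGupta, B. & Schnitger, G. (1993). The power of approximating: a comparison of activation functions. *Advances in Neural Information Processing Systems, 5*.

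Eldan, R. & Shamir, O. (2016). The power of depth for feedforward neural networks. *Conference on Learning Theory*.

Goldmann, M., Håstad, J. & Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity, 2*, 277–300.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics, 97*, 1061–1083.

Leshno, M., Lin, V. Ya., Pinkus, A. & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks, 6*, 861–867.

Maass, W., Schnitger, G. & Sontag, E. D. (1991). On the computational power of sigmoid versus Boolean threshold circuits. *IEEE Symposium on Foundations of Computer Science*.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation, 8*, 164–177.

Parkinson, S., Ongie, G., Willett, R., Shamir, O. & Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

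Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica, 8*, 143–195.

Sherstov, A. A. (2021). The hardest halfspace. *Computational Complexity, 30*.

Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

Vardi, G. & Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

Venturi, L., Jelassi, S., Ozuch, T. & Bruna, J. (2022). Depth separation beyond radial functions. *Journal of Machine Learning Research, 23*. arXiv:2102.01621.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society, 36*, 63–89.
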